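\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=1.2in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{assumption}{Assumption A0}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newcommand{\pe}{\phi_\epsilon}
\renewcommand{\Re}{\operatorname{Re}}

\title{Unlinked Monotone Regression Under Arbitrary Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In unlinked monotone regression one estimates a non-decreasing function $m_0$ from a sample of $X$ and a separate sample of $Y\stackrel{d}{=}m_0(X)+\epsilon$, the law of $\epsilon$ being known. Rates of convergence are available for a few families of noise laws. We characterize the minimax $L_1$ rate over bounded $m_0$ for every noise law, with no assumption on its tails, its smoothness or the zeros of its characteristic function. The rate is $1/T_n$, where $T_n$ solves one equation involving a localized form of the characteristic function. Our upper and lower bounds agree up to an arbitrarily small change in the bound on $m_0$ and a factor $\sqrt{\log T_n}$, with constants that do not depend on the noise. The logarithm is absent for regular noise, and we prove that in general its exponent cannot be lowered. We deduce a necessary and sufficient condition for the rate $n^{-1/2}$, which every noise with an atom satisfies. We also obtain the rate $n^{-1/3}$ for uniform noise and, up to logarithms, $\exp(-\sqrt{\log 3\,\log n})$ for Cantor noise. The main theorem holds for Wasserstein deconvolution in every dimension.
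\end{abstract}

\tableofcontents

\section{Introduction}

When a covariate and a response are recorded by different agencies, or when identifiers have been removed, the analyst sees two samples and no pairs. Unlinked monotone regression describes this situation by
\begin{equation}\label{model}
Y\stackrel{d}{=}m_0(X)+\epsilon ,
\end{equation}
where $m_0$ is non-decreasing and $\epsilon$ is independent of $X$, with a known law $\Phi$. By monotonicity, $m_0$ is determined by the laws of $X$ and $m_0(X)$. The second law has to be recovered by deconvolution, so the attainable accuracy depends heavily on $\Phi$. The purpose of this paper is to describe that dependence for all $\Phi$ at once.

The model was proposed by \citet{CS}. In its shuffled version, \citet{RW} obtained the rate $\log\log n/\log n$ for sub-exponential noise and proved it optimal for Gaussian noise. Our starting point is \citet{BDD}, hereafter BDD, who study a minimum contrast estimator under three kinds of noise. Their $L_1$ bounds are $n^{-1/(2(2\beta+1))}$ for ordinary smooth noise of order $\beta$, and $(\log n)^{-1/(2\beta)}$ for supersmooth noise. For finitely supported noise they obtain $n^{-1/2}$, by a separate argument based on \citet{MM}. They point out that uniform noise belongs to none of these classes, and they leave open both that case and the question of minimax lower bounds. Later, \citet{DuM} obtained minimax rates for supersmooth noise of vanishing variance, and \citet{SS} studied multivariate responses.

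The literature on deconvolution is organized in the same way, following \citet{Fan}. For Wasserstein loss, supersmooth noise is treated by \citet{DeM}, and ordinary smooth noise by \citet{DFM}, \citet{RS} and \citet{Sc}. In particular, \citet{DFM} obtain the optimal rate $n^{-1/(2\beta+1)}$ for $\beta>1/2$, under a tail condition and conditions on the derivatives of the characteristic function $\pe$ and of $1/\pe$. Zeros of $\pe$ have been studied mostly for density estimation; see \citet{HM}, \citet{Me}, \citet{DeMe} and \citet{BG}. The last paper is among the most general. It assumes that the Laplace transform of $\Phi$ exists in a strip, and that it is a product of finitely many periodic factors and a regular factor. Cube root asymptotics at a point are known for noise densities with a jump, including the uniform \citep{vE,GJ}. For a single linear functional, the minimax risk is characterized in great generality by a modulus of continuity \citep{DL,JN}. Such two-point quantities do not give the right exponent for the global loss considered here. We know of no published result that determines the rate in \eqref{model}, or in Wasserstein deconvolution, without structural assumptions on $\Phi$.

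We replace $|\pe(t)|^2$ by a quantity $A(t)$, the least chi-square information that one response carries about a compactly supported perturbation of frequency $t$. Our main result says that the minimax rate is $1/T_n$, where
\[
T_n^2\int_{|t|\le T_n}\frac{dt}{(1+|t|)^2A(t)}=n .
\]
Two qualifications apply. The lower bound loses a factor $\sqrt{\log T_n}$. Also, $A$ is computed with a support slightly larger than the range of $m_0$ for the upper bound, and slightly smaller for the lower bound. We show that both the logarithm and the dependence on the range reflect real features of the problem.

The proof starts from Tikhonov regularization of a conditional expectation operator, which \citet{CF} used for deconvolution, and from the duality between linear estimators and least favorable perturbations \citep{DL}. The additional step is to average both objects over small translations. This localizes them in frequency whatever the noise may be, so that different frequencies can be combined.

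Section~\ref{sec:est} defines $A$ and the estimator. Section~\ref{sec:rate} contains the main theorem and its consequences, and Section~\ref{sec:sharp} examines its sharpness. Section~\ref{sec:concl} lists some open questions. Proofs are in the Appendix.

\section{A Minimum Contrast Estimator for Arbitrary Noise}\label{sec:est}

\subsection{Setup, Terminology, and Notation}

Let $\mathcal M_K$ be the set of non-decreasing functions from $[0,1]$ to $[-K,K]$.

\begin{assumption}
The covariates $X_1,\dots,X_n$ are i.i.d.\ with a continuous distribution function $F_0$ on $[0,1]$. The responses $Y_1,\dots,Y_n$ are i.i.d.\ and satisfy \eqref{model} with $m_0\in\mathcal M_K$.
\end{assumption}

Nothing is assumed about $\Phi$, not even a finite mean. The minimax risk is
\[
R_n(K)=\inf_{\wh m}\sup_{m_0\in\mathcal M_K}E\int|\wh m-m_0|\,dF_0 ,
\]
where the two samples are independent. Our upper bounds hold under any dependence between the samples, and our lower bounds hold even if $F_0$ is known.

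We treat the underlying deconvolution problem in any dimension $d$. Let $B_K$ be the closed centered Euclidean ball of radius $K$ in $\R^d$, let $|B_K|$ be its volume, and let $\mathcal P_K$ be the set of probability measures on it. For $Y_1,\dots,Y_n$ i.i.d.\ with law $\mu_0\star\Phi$, put
\[
D_n(K)=\inf_{\wh\mu}\sup_{\mu_0\in\mathcal P_K}E\,W_1(\wh\mu,\mu_0).
\]
Here $W_1$ is the first Wasserstein distance, and estimators may be randomized. For a function or a finite measure $f$ we write $\phi_f(t)=\int e^{it\cdot w}f(dw)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

The next proposition uses the quantile construction of \citet{CS}. We write $\mathbb F_n$ for the empirical distribution function of the covariates.

\begin{prop}\label{red}
Let $d=1$ and let $\mu_0$ be the law of $m_0(X)$. If $\wh\mu\in\mathcal P_K$ has quantile function $\wh L^{-1}$, with $\wh L^{-1}(0)=-K$, then
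\[
E\int|\wh L^{-1}\circ\mathbb F_n-m_0|\,dF_0\le E\,W_1(\wh\mu,\mu_0)+6Kn^{-1/2}.
\]
Conversely, $R_n(K)\ge D_n(K)$.
\end{prop}

\subsection{The Information at a Frequency}

Fix $\kappa>0$ and $M\ge1$. For complex-valued $f\in L_2(B_\kappa)$, extended by zero, define
\[
h_\kappa(y)=P(|y-\epsilon|\le\kappa),\qquad
I_\kappa(f)=\int\frac{|f\star\Phi(y)|^2}{h_\kappa(y)}\,dy,
\]
with $0/0=0$. For real $f$ with integral zero, this is proportional to the chi-square divergence produced in the law of $Y$ by adding $f$ to the uniform density on $B_\kappa$. Since $h_\kappa\le1$ and $|f\star\Phi|^2\le h_\kappa\cdot(|f|^2\star\Phi)$,
\begin{equation}\label{Ibounds}
(2\pi)^{-d}\int|\phi_f\pe|^2\le I_\kappa(f)\le\|f\|_2^2 .
\end{equation}
The information at frequency $t$ is
\begin{equation}\label{defA}
A(t)=\inf\big\{I_\kappa(f):\ f\in L_2(B_\kappa),\ \phi_f(t)=1,\ \|f\|_1\le M\big\}.
\end{equation}

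\begin{prop}\label{basic}
\begin{enumerate}
\item The function $A$ is even, measurable, at most $1/|B_\kappa|$, and bounded away from zero on bounded sets. If $\Phi$ has an atom, then $\inf_tA(t)>0$.
\item For every $\Phi$,
\[
A(t)\ge\frac1{4(2\pi)^d}\int_{|s|\le1/(2\kappa M)}|\pe(t+s)|^2ds .
\]
\item If $\epsilon$ is bounded, there is $C=C(\Phi,\kappa)$ such that for every probability density $a\in L_2(B_{\kappa/2})$,
\[
A(t)\le C\int|\phi_a(s)|^2|\pe(t+s)|^2ds .
\]
\end{enumerate}
\end{prop}

By the first claim, we may define
\begin{equation}\label{defT}
V(T)=\int_{|t|\le T}\frac{dt}{(1+|t|)^2A(t)},\qquad
T_n=\min\{T\ge1:\ T^2V(T)\ge n\}.
\end{equation}
The quantities $A$, $V$ and $T_n$ depend on $(\Phi,\kappa,M)$. With $|\pe|^2$ in place of $A$, the integral $V$ is the familiar variance term of Fourier inversion; compare \citet[Proposition 3.1]{DFM}.

\subsection{Existence}

Let $\kappa>K$. Fix a smooth probability density $\psi$ supported in $B_{\kappa-K}$. The following functions take the place of $e^{it\cdot y}/\pe(t)$.

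\begin{prop}\label{dual}
There are functions $G_t(y)$, jointly measurable in $(t,y)$, with the following properties. For all $w\in B_K$,
\begin{equation}\label{var}
E|G_t(w+\epsilon)|^2\le\|\psi\|_\infty/A(t).
\end{equation}
The means $\Gamma_t(w)=EG_t(w+\epsilon)$ are continuous on $B_K$ and uniformly bounded. For every finite signed measure $\delta$ on $B_K$,
\begin{equation}\label{bias}
\Big|\int\Gamma_t\,d\delta-\phi_\delta(t)\Big|^2\le\frac{|B_\kappa|}{(2\pi)^dM^2}\int|\phi_\delta(s)|^2|\phi_\psi(s-t)|^2ds .
\end{equation}
\end{prop}

Put $\zeta(x)=1+x$ for $x\ge0$ and $\zeta(x)=1/(1-x)$ for $x<0$. With $T=T_n$, define the weight and the contrast
\[
\omega(t)=\frac{\zeta(T-|t|)^d}{T^d(1+|t|)},\qquad
\mathbb M_n(\mu)=\int_{|t|\le T}\omega(t)^2\Big|\frac1n\sum_{i=1}^nG_t(Y_i)-\int\Gamma_t\,d\mu\Big|^2dt .
\]
By Proposition~\ref{dual}, $\mathbb M_n$ is almost surely a finite, convex and weakly continuous function on the compact set $\mathcal P_K$. It therefore has a minimizer $\wh\mu_n$, which can be chosen measurably. For $d=1$ we set $\wh m_n=\wh L_n^{-1}\circ\mathbb F_n$, where $\wh L_n^{-1}$ is the quantile function of $\wh\mu_n$.

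\section{Convergence Rates}\label{sec:rate}

\subsection{Convergence Rate Under Arbitrary Noise}

For $\kappa>K$, define $M_0$ by
\[
M_0^2=4(2\pi)^{-d}|B_\kappa|\int(1+|s|)^{4d+2}|\phi_\psi(s)|^2ds .
\]

\begin{theo}\label{main}
Let $\Phi$ be any probability measure on $\R^d$, and let $n\ge1$.
\begin{enumerate}
\item If $\kappa>K$ and $M\ge M_0$, then
\[
D_n(K)\le\sup_{\mu_0\in\mathcal P_K}E\,W_1(\wh\mu_n,\mu_0)\le\frac C{T_n}.
\]
\item If $\kappa<K$ and $M\ge1$, then
\[
D_n(K)\ge\frac c{T_n\sqrt{\log(eT_n)}}.
\]
\end{enumerate}
For $d=1$, the same bounds hold for $R_n(K)$, and $\wh m_n$ attains the upper bound. The constants depend only on $d,K,\kappa,M$ and the choice of $\psi$.
\end{theo}

We indicate the main steps. By \eqref{bias}, the bias at frequency $t$ is a small multiple of the estimation error at neighboring frequencies. Since $\omega$ varies slowly, the total bias can be absorbed in the error itself, and only the variance $V(T)/n$ and the truncation error $1/T$ remain. The lower bound is the case $T=T_n$ of the second claim below.

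\begin{prop}\label{lower}
Let $\kappa<K$ and $M\ge1$. There is $c=c(d,K,\kappa,M)>0$ such that the following hold for all $\Phi$, $n$, $t\in\R^d$ and $T\ge1$.
\begin{enumerate}
\item $D_n(K)\ge c\,(1+|t|)^{-1}\min\{1,(nA(t))^{-1/2}\}$.
\item $D_n(K)\ge c\min\big\{(V(T)/n)^{1/2},\ T^{-1}(\log(eT))^{-1/2}\big\}$.
\item If $nA\le T^d$ on at least half of the volume of $B_T$, then $D_n(K)\ge c/T$.
\end{enumerate}
\end{prop}

We add three comments.
\begin{itemize}
\item BDD assume that $m_0$ is bounded without fixing the bound. Accordingly, call $r_n$ attainable if $R_n(K)=O(r_n)$ for every $K$. The gap between $\kappa$ and $K$ then plays no role. For $r_n$ to be attainable, it is sufficient that $T_n^{-1}=O(r_n)$ for all $(\kappa,M)$. It is necessary that $T_n^{-1}(\log(eT_n))^{-1/2}=O(r_n)$ for all $(\kappa,M)$.
\item The constants do not involve $\Phi$, so the noise law may change with $n$.
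\item Let $d=1$ and suppose only that $|\pe(t)|\ge c|t|^{-\beta}$ for large $|t|$, with $\beta>1/2$. Proposition~\ref{basic} gives $R_n(K)=O(n^{-1/(2\beta+1)})$. Likewise, $|\pe(t)|\ge\exp(-C|t|^\beta)$ for large $|t|$ gives $R_n(K)=O((\log n)^{-1/\beta})$. These rates, the squares of those in BDD, are known from \citet{DFM} under their additional assumptions.
\end{itemize}

\subsection{The Parametric Rate}

For the parametric rate, the criterion has no logarithmic loss.

\begin{theo}\label{rootn}
Let $d=1$. Then $R_n(K)=O(n^{-1/2})$ for every $K$ if and only if
\[
\int_\R\frac{dt}{(1+|t|)^2A(t)}<\infty\quad\text{for all }\kappa>0,\ M\ge1 .
\]
In that case $R_n(K)\asymp n^{-1/2}$. The condition holds whenever $\Phi$ has an atom.
\end{theo}

Thus the finite support assumed by BDD can be replaced by a single atom, whatever the rest of the law may be.

\subsection{Convergence Rates Under Regular and Singular Noise}

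\begin{theo}\label{examples}
Let $K>0$.
\begin{enumerate}
\item Suppose that $A(t)\asymp(1+|t|)^{-2\beta}$ for every $(\kappa,M)$, with $\beta\ge0$. Then
\[
D_n(K)\asymp\begin{cases}n^{-1/2},&2\beta+d<2,\\ (\log n/n)^{1/2},&2\beta+d=2,\\ n^{-1/(2\beta+d)},&2\beta+d>2.\end{cases}
\]
For $d=1$, the same holds for $R_n(K)$.
\item Let $d=1$. The hypothesis of Claim 1 holds if $\epsilon$ is bounded and
\[
\pe(t)=t^{-\beta}\Big(\sum_{j=1}^Jc_je^{iz_jt}+o(1)\Big)\quad\text{as }t\to+\infty,
\]
with $J\ge1$, distinct real $z_j$ and non-zero $c_j$.
\item Let $\epsilon=\sum_{j\ge1}\pm3^{-j}$, with independent fair signs. Then for $n\ge3$,
\[
c(\log n)^{-C}e^{-\sqrt{\log3\,\log n}}\le R_n(K)\le Ce^{-\sqrt{\log3\,\log n}}.
\]
\end{enumerate}
\end{theo}

Claim 2 gives the minimax rate $n^{-1/3}$ for uniform or truncated normal noise, $n^{-1/5}$ for triangular noise, and $(\log n/n)^{1/2}$ for arcsine noise. Claim 3 concerns the centered Cantor law. This law is singular and its characteristic function does not tend to zero. Nevertheless, its rate is slower than that of every ordinary smooth noise.

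\section{Sharpness of the General Bounds}\label{sec:sharp}

Theorem~\ref{examples} shows that the upper bound of Theorem~\ref{main} can be the true order. The lower bound can be the true order as well, up to an iterated logarithm.

\begin{theo}\label{log}
There are a symmetric noise density on $\R$ with finite variance and a sequence of sample sizes $n\to\infty$ along which, for all $K,\kappa>0$ and $M\ge1$,
\[
R_n(K)=O\Big(\frac1{T_n}\sqrt{\frac{\log\log T_n}{\log T_n}}\Big).
\]
\end{theo}

In this example the noise nearly hides a sparse set of frequencies, among which there are no short additive relations. All other frequencies are estimated accurately. Monotonicity of $m_0$, that is, positivity of $\mu_0$, then leaves few essentially different candidates for the hidden part, and the data can select among them.

The dependence of $A$ on $\kappa$ is also needed, since even the exponent of the rate can depend on $K$.

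\begin{theo}\label{range}
There is a symmetric noise density on $\R$ with finite variance such that, for every $K>0$, there are $c,C,\alpha>0$ with
\[
cn^{-1/K}\le R_n(K)\le Cn^{-\alpha}\quad\text{for all }n .
\]
\end{theo}

\section{Conclusions and Directions for Future Research}\label{sec:concl}

The accuracy of unlinked monotone regression is governed, for every noise law, by the function $A$ in \eqref{defA}. Several questions remain.
\begin{enumerate}
\item Our estimator uses the bound $K$, whereas that of BDD does not. We have not shown that a single estimator attains the upper bound for all $K$, and we make no claim about the optimality of their estimator.
\item Theorem~\ref{main} does not cover $\kappa=K$, and its constants deteriorate as $\kappa$ approaches $K$.
\item For irregular noise we have not located the risk within the factor $\sqrt{\log T_n}$. The proof of Theorem~\ref{log} suggests that the answer depends on the additive structure of the set where $A$ is small.
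\item For $d>1$ our results concern the law of $m_0(X)$. Rates for the cyclically monotone maps of \citet{SS} would also require a stability analysis of optimal transport maps.
\end{enumerate}

\appendix
\section{Proofs}

We fix a Schwartz probability density $q$ on $\R^d$ such that $\phi_q$ is supported in $B_1$, and put $q_T(w)=T^dq(Tw)$. For example, $q$ may be the normalized squared modulus of a function whose Fourier transform is smooth and supported in $B_{1/2}$. Then $|\phi_q(t)|\le C(1-|t|)_+^d$. The density $\psi$ is always smooth and supported in $B_{|K-\kappa|}$, and $\psi_t(s)=e^{-it\cdot s}\psi(s)$.

\subsection{Proofs for Section \ref{sec:est}}

\begin{proof}[Proof of Proposition \ref{red}]
The variable $F_0(X)$ is uniform, and $m_0$ agrees $F_0$-almost everywhere with the quantile function of $\mu_0$ composed with $F_0$. Hence $\int|\wh L^{-1}\circ F_0-m_0|dF_0=W_1(\wh\mu,\mu_0)$. Extend $\wh L^{-1}$ by $-K$ to the left of $0$ and by $K$ to the right of $1$. With $b=\|\mathbb F_n-F_0\|_\infty$,
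\[
\int|\wh L^{-1}\circ\mathbb F_n-\wh L^{-1}\circ F_0|dF_0\le\int_\R\big(\wh L^{-1}(x+b)-\wh L^{-1}(x-b)\big)dx=4Kb .
\]
The Dvoretzky--Kiefer--Wolfowitz inequality gives $Eb\le\sqrt{\pi/(2n)}$.

Conversely, every $\mu_0\in\mathcal P_K$ is the law of $m_0(X)$ for some $m_0\in\mathcal M_K$. Given $\wh m$, simulate the covariates and let $\wh\mu$ be the image of $F_0$ under $\wh m$. Then $W_1(\wh\mu,\mu_0)\le\int|\wh m-m_0|dF_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{basic}]
{\it Claim 1.} Complex conjugation shows that $A$ is even. The admissible functions in \eqref{defA} are $f(w)=a(w)e^{-it\cdot w}$ with $\int a=1$ and $\|a\|_1\le M$. Thus $A$ is an infimum of continuous functions of $t$, and is measurable. Taking $a$ uniform in \eqref{Ibounds} gives $A\le1/|B_\kappa|$.

Suppose that $f_k$ is admissible at $t_k$ and $I_\kappa(f_k)\to0$. The entire functions $\phi_{f_k}(t_k+\cdot)$ are bounded by $Me^{\kappa|\operatorname{Im}z|}$, and the functions $\pe(t_k+\cdot)$ are bounded and equicontinuous. Along a subsequence they converge locally uniformly, to an entire $F$ with $F(0)=1$ and to a continuous $G$. By \eqref{Ibounds}, $FG=0$ on $\R^d$. The real zeros of $F$ form a null set, so $G=0$.

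This is impossible if $(t_k)$ is bounded, because $\pe(0)=1$. It is also impossible if $P(\epsilon=z)=b>0$. Indeed, for a standard normal vector $\xi$,
\[
E\big[\pe(t+L\xi)e^{-i(t+L\xi)\cdot z}\big]=E\big[e^{it\cdot(\epsilon-z)}e^{-L^2|\epsilon-z|^2/2}\big].
\]
For a large fixed $L$, the right side has modulus at least $b/2$ for all $t$. The left side would tend to zero along $(t_k)$.

{\it Claim 2.} An admissible $f$ satisfies $|\phi_f(t+s)-1|\le\kappa M|s|$. Now use \eqref{Ibounds}.

{\it Claim 3.} By compactness, $P(|\epsilon-z|\le\kappa/2)$ is bounded away from zero for $z$ in the support of $\Phi$. Hence $h_\kappa\ge c$ within distance $\kappa/2$ of that support. For $f=ae^{-it\cdot w}$, the function $f\star\Phi$ vanishes elsewhere. Thus $I_\kappa(f)\le C\|f\star\Phi\|_2^2$, and Plancherel's identity applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{dual}]
Define $S:L_2(B_\kappa)\to L_2(h_\kappa\,dy)$ by $Sf=(f\star\Phi)/h_\kappa$. Then $\|Sf\|^2=I_\kappa(f)$, and the adjoint is $S^*g(w)=Eg(w+\epsilon)$. Put
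\[
e_t(w)=e^{it\cdot w},\qquad\lambda=|B_\kappa|A(t)/M^2,\qquad f=(S^*S+\lambda)^{-1}e_t,\qquad g_t=Sf .
\]
Let $r=\phi_f(-t)=I_\kappa(f)+\lambda\|f\|_2^2>0$. Then
\[
1/r=I_\kappa(f/r)+\lambda\|f/r\|_2^2 .
\]
If $\|f/r\|_1\le M$, the first term is at least $A(-t)=A(t)$. Otherwise, the second term is at least $\lambda M^2/|B_\kappa|=A(t)$. Hence $r\le1/A(t)$. Writing $b_t=S^*g_t-e_t=-\lambda f$, we obtain
\[
\int|g_t|^2h_\kappa\le1/A(t),\qquad\|b_t\|_2^2\le\lambda r\le|B_\kappa|/M^2 .
\]
The map $t\mapsto g_t$ is measurable, so it has a jointly measurable version.

Set $G_t(y)=\int g_t(y+s)\psi_t(s)ds$ where the integral converges absolutely, and $G_t(y)=0$ elsewhere. For $w\in B_K$, Jensen's inequality gives
\[
E\Big(\int|g_t(w+\epsilon+s)|\psi(s)ds\Big)^2\le\|\psi\|_\infty\int_{B_\kappa}E|g_t(x+\epsilon)|^2dx=\|\psi\|_\infty\int|g_t|^2h_\kappa .
\]
This proves \eqref{var} and justifies Fubini's theorem in the identity
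\[
\Gamma_t(w)=\int(S^*g_t)(w+s)\psi_t(s)ds=e^{it\cdot w}+\int_{B_\kappa}b_t(x)\psi_t(x-w)dx .
\]
Continuity and boundedness follow. Finally, $\int\Gamma_td\delta-\phi_\delta(t)=\int b_t\,(\delta\star\psi_t)$. The Cauchy--Schwarz inequality and Plancherel's identity give \eqref{bias}.
\end{proof}

\subsection{Proofs for Section \ref{sec:rate}}

\begin{proof}[Proof of Proposition \ref{lower}]
We first describe the perturbations used in all three claims.

{\it Potentials.} Call a real smooth function $\Psi$ supported in $B_K$ feasible if its Laplacian satisfies $\|\Delta\Psi\|_\infty\le1/(2|B_K|)$. Let $\mu_\Psi\in\mathcal P_K$ have density $1/|B_K|+\Delta\Psi$ on $B_K$. The density of $\mu_\Psi\star\Phi$ is at least $h_K/(2|B_K|)$. For feasible $\Psi,\Psi'$, put $z=\Psi-\Psi'$ and $W=W_1(\mu_\Psi,\mu_{\Psi'})$. Then
\begin{gather}
\chi^2(\mu_\Psi\star\Phi,\mu_{\Psi'}\star\Phi)\le2|B_K|\,I_K(\Delta z),\label{chi}\\
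\|\nabla z\|_2^2\le W\|\nabla z\|_\infty,\qquad
\|\nabla z\|_2^2\le CW^{2/3}\|\nabla z\|_4^{4/3}.\label{W}
\end{gather}
The first inequality in \eqref{W} is Kantorovich duality with test function $z$. For $d=1$ the second is H\"older's inequality, since $W=\|z'\|_1$.

For general $d$ we use Lipschitz truncation \citep{AF}, as in the matching lower bound of \citet{AST}. For each $\lambda>0$ there is a $C\lambda$-Lipschitz function $z_\lambda$ equal to $z$ outside the set $O$ where the Hardy--Littlewood maximal function of $|\nabla z|$ exceeds $\lambda$. Moreover, $|O|\le C\lambda^{-4}\|\nabla z\|_4^4$. Therefore
\[
\|\nabla z\|_2^2=\int\nabla z\cdot\nabla z_\lambda+\int_O\nabla z\cdot\nabla(z-z_\lambda)\le C\lambda W+C\lambda^{-2}\|\nabla z\|_4^4 ,
\]
and we optimize over $\lambda$.

{\it Wave packets.} For each $t$, choose an admissible $f$ with $I_\kappa(f)\le2A(t)$. Put
\[
P_t=\frac{f\star\psi_t}{1+|t|}=\frac{e^{-it\cdot w}a_t(w)}{1+|t|},\qquad a_t=(fe_t)\star\psi .
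\]
The amplitude $a_t$ is supported in $B_K$ and has integral one. Each of its derivatives is bounded by $M$ times the sup-norm of the corresponding derivative of $\psi$. Thus, for $|\alpha|\ge1$, the function $(1+|t|)^{1-|\alpha|}\partial^\alpha P_t$ is $e^{-it\cdot w}$ times an amplitude whose derivatives are bounded uniformly in $t$ and $\Phi$.

We have $\|\nabla P_t\|_2\ge c$. For $|t|\ge1$ this follows from $|\int e^{it\cdot w}\nabla P_t|=|t|/(1+|t|)$, and for $|t|<1$ from Poincar\'e's inequality. Also, $h_K(y)\ge h_\kappa(y-s)$ for $|s|\le K-\kappa$. Minkowski's inequality therefore gives
\begin{equation}\label{packet}
I_K(\Delta P_t)\le(1+|t|)^{-2}\|\Delta\psi_t\|_1^2\,I_\kappa(f)\le C(1+|t|)^2A(t).
\end{equation}
The same bound holds for the real and imaginary parts of $P_t$.

{\it Separated frequencies.} Call $t_1,\dots,t_J\in B_T$ separated if the $2J$ points $\pm t_j$ are at mutual distance at least $D$. For $x\in\R^J$, put $\Psi_x=\sum_jx_j\Re P_{t_j}$. By integration by parts, two waves with frequencies $t,t'$ and amplitudes as above have inner product $O(|t-t'|^{-d-1})$. The off-diagonal row sums of the Gram matrix of these waves and their conjugates are thus $O(D^{-d-1})$. We fix the constant $D$ so large that
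\begin{equation}\label{riesz}
\|\nabla\Psi_x\|_2\ge c|x|,\qquad\|\partial^\alpha\Psi_x\|_2\le CT^{|\alpha|-1}|x|\quad(1\le|\alpha|\le d+2).
\end{equation}

For any integrable $v\ge0$ on $B_T$, there are separated frequencies with
\begin{equation}\label{select}
\sum_jv(t_j)\ge c\int_{B_T\setminus B_{D\sqrt d}}v .
\end{equation}
To see this, cover the domain of integration by the $2d$ half-spaces on which one coordinate is larger than $D$ or smaller than $-D$. Tile each by cubes of side $D$, and divide the cubes into $2^d$ classes by parity. Take the class with the largest integral. In each of its cubes that meets $B_T$ in positive volume, choose a point where $v$ is at least its average over the intersection. Note that $J\le CT^d$.

{\it Proof of Claim 1.} One of the real and imaginary parts of $P_t$ has gradient of $L_2$-norm at least $c$. Let $\Psi$ be that part multiplied by
\[
\theta=c_0(1+|t|)^{-1}\min\{1,(nA(t))^{-1/2}\}.
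\]
For small $c_0$, it is feasible, and $n\chi^2(\mu_\Psi\star\Phi,\mu_{-\Psi}\star\Phi)\le1/4$ by \eqref{chi} and \eqref{packet}. By \eqref{W}, $W_1(\mu_\Psi,\mu_{-\Psi})\ge c\theta$. Le Cam's two-point bound proves the claim.

{\it Proof of Claim 2.} Let $v(t)=1/((1+|t|)^2A(t))$. If at least half of $V(T)$ comes from $B_{D\sqrt d}$, Claim 1 suffices. Otherwise, \eqref{select} gives separated frequencies with $\Sigma=\sum_jv(t_j)\ge cV(T)$. Put
\[
s^2=c_0\min\Big\{\frac\Sigma n,\frac1{T^2\log(eT)}\Big\},\qquad\theta_j^2=\frac{s^2v(t_j)}\Sigma,\qquad
\Psi^\sigma=\sum_j\sigma_j\theta_j\Re P_{t_j}
\]
for $\sigma\in\{-1,1\}^J$. For uniform $\sigma$ and fixed $w$, Hoeffding's inequality gives
\[
P\big(|\Delta\Psi^\sigma(w)|>1/(4|B_K|)\big)\le2e^{-c/(Ts)^2}\le2(eT)^{-c/c_0}.
\]
The function $\Delta\Psi^\sigma$ is $CT^{d+1}$-Lipschitz. A union bound over a grid of $CT^{d(d+1)}$ points shows that, for small $c_0$, the set $\mathcal G$ of $\sigma$ with $\Psi^\sigma$ feasible contains at least $7/8$ of all sign vectors.

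Let $\sigma$ now be uniform on $\mathcal G$, generate the data from $\mu_{\Psi^\sigma}$, and draw $\sigma'$ from the posterior law of $\sigma$. Fix $j$. The set $\mathcal G$ contains at least $\frac38 2^J$ disjoint pairs that differ only in coordinate $j$. By \eqref{chi} and \eqref{packet}, each pair has $n\chi^2\le Cc_0$. For small $c_0$, its two sample laws are within total variation distance $1/2$. Viewing $\sigma_j'$ as a randomized test, we get $P(\sigma'_j\ne\sigma_j)\ge3/16$.

Put $z=\Psi^\sigma-\Psi^{\sigma'}$. By \eqref{riesz}, $E\|\nabla z\|_2^2\ge cs^2$. Both $\sigma$ and $\sigma'$ have density at most $8/7$ with respect to independent signs, so Khintchine's inequality gives $E\|\nabla z\|_4^4\le Cs^4$. By \eqref{W} and H\"older's inequality,
\[
cs^2\le\big(E\,W_1(\mu_{\Psi^\sigma},\mu_{\Psi^{\sigma'}})\big)^{2/3}s^{4/3}.
\]
Finally, $\sigma$ and $\sigma'$ have the same joint law with the data. By the triangle inequality, the last expectation is at most twice the Bayes risk of any estimator. Hence $D_n(K)\ge cs$.

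{\it Proof of Claim 3.} For bounded $T$, Claim 1 suffices, so let $T$ be large. Apply \eqref{select} to the indicator of $\{nA\le T^d\}$. This gives $J\ge cT^d$ separated frequencies in that set. By \eqref{packet}, the non-negative quadratic form $x\mapsto nI_K(\Delta\Psi_x)$ has trace at most $CJT^{d+2}$. It is therefore at most $CT^{d+2}|x|^2$ on a subspace of dimension $J'\ge J/2$. The unit ball of this subspace contains $2^{J'}$ points at mutual distance at least $1/2$.

We remove the logarithm by a pigeonhole argument of the kind used in discrepancy theory \citep{Sp}. By \citet{BS}, the functions supported in $B_K$ whose derivatives of order at most $d$ have $L_2$-norm at most $\rho$ can be covered by $\exp(C\rho/b)$ sup-norm balls of radius $b$. By \eqref{riesz}, this applies with $\rho=CT^d$ to $\Delta\Psi_x/T$ and to the components of $\nabla\Psi_x$. Take $b$ a large constant. Then some subset $\mathcal X$ of at least $2^{J'/2}$ of our points satisfies
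\[
\|\nabla\Psi_{x-x'}\|_\infty\le C,\qquad\|\Delta\Psi_{x-x'}\|_\infty\le CT\qquad(x,x'\in\mathcal X).
\]
Fix $x_0\in\mathcal X$. For small $c_0$, the potentials $(c_0/T)\Psi_{x-x_0}$, $x\in\mathcal X$, are feasible. By \eqref{W} and \eqref{riesz}, the corresponding measures are at mutual $W_1$-distance at least $cc_0/T$. By \eqref{chi}, each sample law has Kullback--Leibler divergence at most $Cc_0^2T^d\le\frac1{10}\log(|\mathcal X|-1)$ from the one indexed by $x_0$. Fano's method \citep[Theorem 2.5]{Ts} gives $D_n(K)\ge c/T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The lower bound follows from Claim 2 of Proposition~\ref{lower}, since $V(T_n)/n\ge T_n^{-2}$. The upper bound is trivial if $T_n=1$. Suppose that $T=T_n>1$, so that $V(T)/n=T^{-2}$.

Put $\delta=\wh\mu_n-\mu_0$ and $\mathcal N^2=\int_{\R^d}\omega^2|\phi_\delta|^2$. Since $\zeta(x)\le(1+|x-y|)^2\zeta(y)$, we have
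\[
\omega(t)\le(1+|t-s|)^{2d+1}\omega(s).
\]
Also $\int_{|t|>T}\omega^2\le CT^{-2}$, so $\mathcal N$ is finite. By \eqref{bias} and $M\ge M_0$,
\[
\int_{|t|\le T}\omega(t)^2\Big|\int\Gamma_td\delta-\phi_\delta(t)\Big|^2dt\le\mathcal N^2/4 .
\]
Since $\mathbb M_n(\wh\mu_n)\le\mathbb M_n(\mu_0)$, the triangle inequality gives
\[
\mathcal N\le C/T+2\,\mathbb M_n(\mu_0)^{1/2}+\mathcal N/2 .
\]
On $B_T$ we have $\omega(t)\le2^d/(1+|t|)$, so \eqref{var} gives $E\,\mathbb M_n(\mu_0)\le CV(T)/n$. Thus $E\mathcal N\le C/T$.

Let $g$ be $1$-Lipschitz with $g(0)=0$, and multiply it by a fixed smooth cutoff equal to one on $B_K$. This leaves $\int g\,d\delta$ unchanged. The new $g$ is $C$-Lipschitz and satisfies $\int(1+|t|)^2|\phi_g|^2\le C$. Hence
\[
\Big|\int g\,d\delta\Big|\le2\|g-g\star q_T\|_\infty+C\int|\phi_g(t)\phi_q(t/T)\phi_\delta(t)|dt\le C/T+C\mathcal N ,
\]
where we used $|\phi_q(t/T)|\le C(1+|t|)\omega(t)$. Kantorovich duality gives $E\,W_1(\wh\mu_n,\mu_0)\le C/T$.

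Since $A\le1/|B_\kappa|$, we have $V(1)\ge c$ and $n^{-1/2}\le C/T_n$. The statements on regression now follow from Proposition~\ref{red}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rootn}]
If $V$ is bounded, then $T_n\ge c\sqrt n$, and Theorem~\ref{main} applies. Conversely, fix $(\kappa,M)$ and $K>\kappa$. Let $n\to\infty$ with $T$ fixed in Claim 2 of Proposition~\ref{lower}. This gives
\[
\liminf_n\sqrt n\,R_n(K)\ge cV(T)^{1/2},
\]
with $c$ independent of $T$. This proves necessity and the lower bound of order $n^{-1/2}$. The last assertion follows from Claim 1 of Proposition~\ref{basic}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{examples}]
{\it Claim 1.} In the three cases, $V(T)$ has order $1$, $\log(eT)$ and $T^{2\beta+d-2}$. Theorem~\ref{main} gives the upper bounds. For the first two lower bounds, use Claim 2 of Proposition~\ref{lower} with $T=1$ and $T=n^{1/4}$. For the third, take $T=Cn^{1/(2\beta+d)}$ with $C$ large. Then $nA(t)\le T^d$ for $T/2\le|t|\le T$, and Claim 3 of that proposition applies.

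{\it Claim 2.} The functions $s\mapsto e^{iz_js}$ are linearly independent on every interval $[-s_0,s_0]$. Hence $\int_{-s_0}^{s_0}|\sum_jc_je^{iz_j(t+s)}|^2ds\ge c\sum_j|c_j|^2$ uniformly in $t$. Claims 1 and 2 of Proposition~\ref{basic} give $A(t)\ge c(1+|t|)^{-2\beta}$. Its third claim, with a fixed smooth $a$, gives the reverse inequality.

{\it Claim 3.} Here $\pe(t)=\prod_{j\ge1}\cos(3^{-j}t)$. Let $s_0=\min\{1,1/(2\kappa M)\}$ and $k=\lceil\log_3(2+|t|)\rceil$. The average of $\log|\cos|$ over any interval of length $l\le1$ is at least $\log l-C$. On $[t-s_0,t+s_0]$, the product of the factors with $j>k$ is bounded away from zero. Jensen's inequality and Proposition~\ref{basic} give
\[
\log\frac1{A(t)}\le2\sum_{j\le k}(j\log3+C)+C\le k^2\log3+Ck .
\]
By \eqref{defT}, $\log n\le(\log T_n+C)^2/\log3$. This proves the upper bound.

For the lower bound, take $t_k=3^k\pi/2$. For $j\le k$ we have $|\cos(3^{-j}(t_k+s))|\le3^{-j}|s|$, so $|\pe(t_k+s)|^2\le|s|^{2k}3^{-k^2}$. Let $N=k^2$, and let $a$ be the $N$-fold convolution of the uniform density on $[-\kappa/(2N),\kappa/(2N)]$. Then $|\phi_a(s)|\le\min\{1,(2N/(\kappa|s|))^N\}$. Split the integral in Claim 3 of Proposition~\ref{basic} at $|s|=L=2eN/\kappa$. We get
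\[
A(t_k)\le CL\big(L^{2k}3^{-k^2}+e^{-2N}\big)\le3^{-k^2}e^{Ck\log k}
\]
for large $k$. Thus $nA(t_k)\le1$ for some $k=\sqrt{\log n/\log3}+O(\log\log n)$. Claim 1 of Proposition~\ref{lower} gives $R_n(K)\ge c3^{-k}$.
\end{proof}

\subsection{Proofs for Section \ref{sec:sharp}}

Both examples come from one construction. Let $f_0$ be the convolution of the density proportional to $(\sin(z/4)/z)^4$ with the uniform density on $[-1,1]$. Then $f_0(z)\asymp(1+|z|)^{-4}$, and $\phi_{f_0}$ is non-negative, of class $C^2$ and supported in $[-1,1]$. Let $\chi:\R\to[0,1]$ be even, with $\chi(0)=1$ and four bounded continuous derivatives. Four integrations by parts show that the inverse Fourier transform of $\chi(t)/(1+t^2)$ is $O((1+|z|)^{-4})$. For small $\eta>0$,
\begin{equation}\label{noise}
\pe(t)=(1-\eta)\phi_{f_0}(t)+\eta\,\frac{\chi(t)}{1+t^2}
\end{equation}
is therefore the characteristic function of a symmetric density of order $(1+|z|)^{-4}$.

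For this noise, $I_\kappa(f)\le C\|\phi_f\pe\|_2^2+C\|(\phi_f\pe)''\|_2^2$. Given a large $\ell$, take $f=ae^{-itw}$, where $a$ is the $N$-fold convolution of the uniform density on $[-\kappa/N,\kappa/N]$ and $N=\lfloor\kappa\ell/e\rfloor$. The function $\phi_a$ and its first two derivatives are bounded by $C$ everywhere, and by $Ce^{-N}$ outside $[-\ell,\ell]$. Since $\pe,\pe',\pe''\in L_2$,
\begin{equation}\label{dip}
A(t)\le C\ell\max_{0\le i\le2}\sup_{|s|\le\ell}|\pe^{(i)}(t+s)|^2+Ce^{-2\kappa\ell/e}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{range}]
Let $\chi$ vanish on the intervals $\pm[2^j-j,2^j+j]$, $j\ge5$, and equal one at distance at least one from them. By \eqref{dip}, $A(2^j)\le Ce^{-2\kappa j/e}$. Take $\kappa=0.95K$ and $j=\lceil e\log(Cn)/(2\kappa)\rceil$. Since $e\log2<1.9$, Claim 1 of Proposition~\ref{lower} gives $R_n(K)\ge c2^{-j}\ge cn^{-1/K}$.

For the upper bound it suffices to show that, for any $(\kappa,M)$, $A(t)\ge t^{-C}$ for large $t$. Put $\ell=2\log t$. Then $\chi=1$ on at least one of $[t+\ell,t+2\ell]$ and $[t-2\ell,t-\ell]$, say the first. Let $f$ be admissible at $t$. For $0\le s\le\ell/N$, interpolate $\phi_f$ at the nodes $x_i=t+\ell+i\ell/N+s$, $0\le i<N$. At $t$, the moduli of the Lagrange polynomials have sum at most $(4N)^{N-1}/(N-1)!\le(4e)^N$. Hence
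\[
1=|\phi_f(t)|\le(4e)^N\max_i|\phi_f(x_i)|+M(2\kappa\ell)^N/N!\,.
\]
For $N=\lceil C\ell\rceil$, the last term is at most $1/2$. Integrating over $s$ gives $\int_{t+\ell}^{t+2\ell}|\phi_f|^2\ge t^{-C}$. Now use \eqref{Ibounds}.
\end{proof}

We prepare the proof of Theorem~\ref{log}. For a large integer $\tau$, put
\[
u=\log\tau,\qquad J=\lceil u^{16}\rceil,\qquad N=\lceil\exp(u^{10})\rceil .
\]
Let $p$ be the largest even integer with $(2J+1)^{2p+2}\le\tau^{1/8}$, so that $p\asymp u/\log u$. There are $\lambda_1,\dots,\lambda_J\in[\tau,2\tau]$ such that
\begin{equation}\label{indep}
\Big|\sum_jk_j\lambda_j\Big|\ge\tau^{3/4}\quad\text{for all }k\in\mathbb Z^J\text{ with }1\le\sum_j|k_j|\le2p+2 .
\end{equation}
Indeed, for independent uniform $\lambda_j$, each of the at most $\tau^{1/8}$ conditions fails with probability at most $2\tau^{-1/4}$. We identify $\mathbb C^J$ with $\R^{2J}$, with real inner product $\langle\cdot,\cdot\rangle$, and write
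\[
Z_v(w)=2\Re\sum_jv_je^{-i\lambda_jw},\qquad v\in\mathbb C^J .
\]
The next lemma is a substitute for Sudakov's minoration that uses only the limited independence given by \eqref{indep}.

\begin{lemma}\label{entropy}
Let $I$ be an interval of length at least $\tau^{-1/4}$, and let $g\ge1$ have average $\bar g$ on $I$. Let $F\subset\mathbb C^J$ be convex. Suppose that every $v\in F$ satisfies $\max_j|v_j|\le C_0u^3J^{-1/2}$ and $Z_v\ge-g$ on $I$. If $\tau\ge\tau_0(C_0)$, then $F$ does not contain $N$ points at mutual distance at least $r=32\bar g/\sqrt p$.
\end{lemma}

\begin{proof}
Suppose that $\mathcal V$ is such a set of points. All $o(1)$ terms below are uniform as $\tau\to\infty$, given $C_0$.

{\it Step 1: nearly orthogonal directions.} Let $v_*$ maximize $H(x)=\sum_{v\in\mathcal V}\exp(-p^4|v-x|^2)$. Give $v\in\mathcal V$ the probability $\pi(v)=\exp(-p^4|v-v_*|^2)/H(v_*)$. The first order condition shows that $v_*$ is the mean of $\pi$, so $v_*\in F$. For a unit vector $z$, the inequality $H(v_*+z/(2p^2))\le H(v_*)$ reads
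\[
E_\pi\exp(p^2\langle v-v_*,z\rangle)\le e^{1/4}.
\]
The diameter of $F$ is at most $2C_0u^3$, so $H(v_*)\ge N\exp(-4C_0^2p^4u^6)\ge2$. At most one point of $\mathcal V$ is at distance less than $r/2$ from $v_*$, and it has probability at most $1/2$. Condition $\pi$ on the other points, and let $\nu$ be the resulting law of $(v-v_*)/|v-v_*|$.

Let $z,z'$ be independent with law $\nu$, and put $\rho=\langle z,z'\rangle$. Since $r/2\ge p^{-1/2}$, we have $E\exp(p^{3/2}|\rho|)\le4e^{1/4}<6$. Jensen's inequality gives
\begin{equation}\label{rho}
Ee^{4p|\rho|}\le6^{4/\sqrt p}=1+o(1).
\end{equation}
Moreover, all coordinates of $z$ have modulus at most $b=Cu^{-9/2}$.

{\it Step 2: a lower bound from positivity.} Let $\xi$ be standard normal and $y_0=\sqrt p/4$. Define
\[
Q(y)=\frac{y^p(1-y/y_0)}{E\xi^p}-1 .
\]
Since $E\xi^p\ge(p/e)^{p/2}$, we have $Q\le-1/2$ on $[-y_0,\infty)$. Also,
\begin{equation}\label{hermite}
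EQ(\xi)=0,\qquad|EQ^{(k)}(\xi)|\le8p^{k/2}\quad(k\ge1).
\end{equation}
Indeed, for even $k\le p$, the $k$th derivative of $y^p/E\xi^p$ has Gaussian mean $p(p-2)\cdots(p-k+2)\le p^{k/2}$. For odd $k$, only the term in $y^{p+1}$ contributes, and it gives at most $(p+1)p^{(k-1)/2}/y_0$.

The function $g+Z_{v_*}$ is non-negative on $I$. By \eqref{indep}, its average is at most $\bar g+o(1)\le2\bar g$. It is thus at most $4\bar g$ on half of $I$. On that half, $Z_{v-v_*}\ge-4\bar g$ for all $v\in F$, and so $Z_z/\sqrt2\ge-y_0$ for all $z$ in the support of $\nu$. Consequently,
\begin{equation}\label{contra}
\frac1{|I|}\int_I\Big(\int Q\big(Z_z(w)/\sqrt2\big)\nu(dz)\Big)^2dw\ge\frac18 .
\end{equation}

{\it Step 3: an upper bound from independence.} Fix $z,z'$, and put $y=Z_z/\sqrt2$ and $y'=Z_{z'}/\sqrt2$. The product $Q(y)Q(y')$ is a trigonometric polynomial of degree at most $2p+2$ in the phases $\lambda_jw$. The moduli of its coefficients have sum at most $9(2J)^{p+1}\le9\tau^{1/16}$. By \eqref{indep}, each non-constant exponential has average at most $2\tau^{-1/2}$ in modulus on $I$. Up to $o(1)$, we may therefore replace the phases by independent uniform ones.

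With independent phases, $y$ and $y'$ have variance one and covariance $\rho$. The pair $(y,y')$ is a sum of independent symmetric terms, the $j$th being $O(|z_j|+|z_j'|)$. Expanding the logarithm of each factor gives, for complex $|s|,|s'|\le2\sqrt p$,
\[
\Lambda(s,s'):=e^{-(s^2+s'^2)/2}\,Ee^{sy+s'y'}=\exp\big(\rho ss'+O(p^2b^2)\big).
\]
Write $\Lambda=\sum c_{kl}s^ks'^l$. Comparing Taylor coefficients shows, first for monomials and then by linearity, that
\[
EQ(y)Q(y')=\sum_{k,l}c_{kl}\,EQ^{(k)}(\xi)\,EQ^{(l)}(\xi).
\]
For $k,l\ge1$, Cauchy's estimate gives $|c_{kl}|\le(2\sqrt p)^{-k-l}\sup|\Lambda-1|$. By \eqref{hermite} and $pb\to0$,
\[
|EQ(y)Q(y')|\le64\big(e^{4p|\rho|+o(1)}-1\big).
\]
Averaging over $z,z'$ and using \eqref{rho}, we find that the left side of \eqref{contra} is $o(1)$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{log}]
{\it The noise.} Let $\tau$ run through a sequence of large integers in which the logarithm of each term exceeds the square of the previous term. For each $\tau$, choose $\lambda_j$ as in \eqref{indep}. Let $\mathcal D_\tau$ be the union of the intervals $\pm[\lambda_j-u^2-1,\lambda_j+u^2+1]$. In \eqref{noise}, take $\chi=\tau^{-2}$ on $\pm[\lambda_j-u^2,\lambda_j+u^2]$, $\chi\ge\tau^{-2}$ on $\mathcal D_\tau$, and $\chi=1$ outside all the sets $\mathcal D_\tau$. The sample sizes are $n=2J\tau^8$.

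By \eqref{dip} with $\ell=u^2/2$, we have $A(t)\le Cu^2\tau^{-8}$ for $|t-\lambda_j|\le u^2/2$. Hence $V(3\tau)\ge cJ\tau^6$ and $T_n\le C\tau$. Since $T_n\to\infty$, Proposition~\ref{red} shows that it suffices to prove
\begin{equation}\label{goal}
D_n(K)\le C/(\tau\sqrt p).
\end{equation}

{\it A confidence set.} Split the sample in halves, with empirical characteristic functions $\phi_1$ and $\phi_2$. Put $U=\tau u$ and
\[
\mathcal C=\big\{\mu\in\mathcal P_K:\ |\phi_\mu\pe-\phi_1|\le u/\sqrt n\text{ on }[-U,U]\big\}.
\]
This set is convex and compact, and $P(\mu_0\notin\mathcal C)\le C/n$. To see the latter, apply Hoeffding's inequality on a grid of mesh $1/n$. The Lipschitz constant of $\phi_1$ is at most the sample mean of $|Y_i|$, which is bounded with probability $1-O(1/n)$ by Chebyshev's inequality. As the loss is at most $2K$, we may work on the event $\mu_0\in\mathcal C$, conditionally on the first half.

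We have $\pe\ge c\tau^{-4}$ on $\mathcal D_\tau$, and $\pe\ge c/(uU^2)$ on the rest of $[-U,U]$. For $\mu\in\mathcal C$ and $\delta=\mu-\mu_0$, it follows that
\begin{equation}\label{bands}
|\phi_\delta|\le CuJ^{-1/2}\ \text{ on }\mathcal D_\tau,\qquad|\phi_\delta|\le\tau^{-2}\ \text{ on }[-U,U]\setminus\mathcal D_\tau .
\end{equation}

{\it Local coefficients.} Partition $[-K,K]$ into intervals $I$ with centers $w_I$ and lengths between $\tau^{-1/4}$ and $2\tau^{-1/4}$. Define the linear maps $v^I$, with values in $\mathbb C^J$, by
\[
v^I_j(\delta)=\frac1{2\pi}\int_{|s|\le u^2+1}\phi_\delta(\lambda_j+s)\,\phi_q\Big(\frac{\lambda_j+s}U\Big)e^{-isw_I}ds .
\]
By \eqref{bands}, $\max_j|v^I_j(\delta)|\le Cu^3J^{-1/2}$. Fourier inversion gives
\[
\delta\star q_U(w)=Z_{v^I(\delta)}(w)+O(\tau^{-1/5}),\qquad w\in I .
\]
Since $\mu\star q_U\ge0$, we obtain $Z_{v^I(\delta)}\ge-g$ on $I$, where $g=1+\mu_0\star q_U$. Let $\bar g_I$ be the average of $g$ on $I$. Then $\sum_I|I|\bar g_I\le2K+1$.

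These coefficients control the loss. The function $H_\delta(w)=\delta((-\infty,w])$ has Fourier transform $i\phi_\delta(t)/t$, whose modulus is at most $2K$. By \eqref{bands}, the integral of this modulus over $[-U,U]\setminus\mathcal D_\tau$ is $O(u\tau^{-2})$. Hence, on $I$,
\[
H_\delta\star q_U=Z_{v'}+O(\tau^{-6/5}),\qquad v'_j=iv^I_j(\delta)/\lambda_j .
\]
By \eqref{indep}, the average of $Z_{v'}^2$ on $I$ is at most $3|v'|^2$. Since $\|H_\delta-H_\delta\star q_U\|_1\le C/U$, we conclude that
\begin{equation}\label{loss}
W_1(\mu,\mu_0)\le\frac CU+\frac C\tau\sum_I|I|\,|v^I(\mu)-v^I(\mu_0)|,\qquad\mu\in\mathcal C .
\end{equation}

{\it The estimator.} For each $I$, choose $N$ points of $v^I(\mathcal C)$ successively, each as far as possible from the previous ones. By Lemma~\ref{entropy}, applied to $v^I(\mathcal C)-v^I(\mu_0)$, every point of $v^I(\mathcal C)$ is within $32\bar g_I/\sqrt p$ of a chosen point. Let $\tilde v^I$ be the unbiased estimator of $v^I(\mu_0)$ obtained by replacing $\phi_{\mu_0}$ with $\phi_2/\pe$. Let $\wh v^I$ be the chosen point nearest to $\tilde v^I$. Comparing it with the chosen point nearest to $v^I(\mu_0)$, and expanding the squares, gives
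\[
|\wh v^I-v^I(\mu_0)|\le32\bar g_I/\sqrt p+2\max_z|\langle z,\tilde v^I-v^I(\mu_0)\rangle| .
\]
Here $z$ ranges over the at most $N^2$ normalized differences of chosen points, which depend only on the first half of the sample.

For a unit vector $z$, the inner product is a centered mean of $n/2$ i.i.d.\ variables bounded by $Cu^2\sqrt J\tau^4$. The matrix $(Ee^{i(\lambda_j-\lambda_l)Y})_{j,l}$ has off-diagonal entries of modulus at most $\pe(\lambda_j-\lambda_l)\le\tau^{-3/2}$, so its norm is at most $2$. Minkowski's inequality in $s$ then bounds the standard deviation of each variable by $Cu^2\tau^4$. By Bernstein's inequality, the expected maximum is at most
\[
Cu^2\tau^4\sqrt{\frac{\log N}n}+Cu^2\sqrt J\tau^4\,\frac{\log N}n\le\frac Cu .
\]
Thus $E\sum_I|I|\,|\wh v^I-v^I(\mu_0)|\le C/\sqrt p$. Finally, let $\wh\mu$ minimize $\sum_I|I|\,|v^I(\mu)-\wh v^I|$ over $\mathcal C$, with an arbitrary choice in $\mathcal P_K$ if $\mathcal C$ is empty. The triangle inequality and \eqref{loss} give \eqref{goal}.
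\end{proof}

\end{document}
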